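# Transfinite Conflicts of Ordering Cones and Lastingly Efficient Points in Inductive Limits

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $(E,\xi)={\rm ind}(E_n,\xi_n)$ be an inductive limit of metrizable locally convex spaces, each ordered by a pointed convex cone $S_n$. We prove that every nonempty countably compact subset of $E$ has a point which is efficient for all the $S_n$ if and only if no countable transfinite series of nonzero elements of the cones has sum zero. The criterion holds for any family of cones in any angelic locally convex space. Exact criteria for closed bounded sets and for closed bounded convex sets are also obtained. In metrizable spaces ordinary series suffice, but in a fixed Montel (LB)-space no countable bound on the length of the series suffices. Moreover, the existence of lastingly efficient points passes from the steps to the limit, for every choice of cones, exactly when each null sequence of $E$ is weakly null in some step.

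**MR(2020) Subject Classification** 46A03, 46A13, 46A50, 90C29, 90C48

## 1 Introduction

All locally convex spaces below are real and Hausdorff, and $X^*$ is the dual of such a space $X$. An *ordering cone* is a convex cone $S\subset X$ with $S\cap(-S)=\{0\}$. It need not be closed or solid. A point $a$ of a set $A\subset X$ is *efficient* for $S$ if $(a-S)\cap A=\{a\}$.

To a family $(S_i)_{i\in I}$ of ordering cones we attach its *set of directions*
$$K=\bigcup_{i\in I}S_i\setminus\{0\}.$$
Since rays are ordering cones, $K$ can be any set which misses $0$ and is invariant under positive multiples. The points of $A$ that are efficient for all the $S_i$ form the set
$${\rm Eff}(A,K)=\{a\in A:\ (a-K)\cap A=\emptyset\}.$$
We write ${\rm cone}\,D$ for the set of nonempty finite sums of positive multiples of elements of $D$.

Let $(E,\xi)={\rm ind}(E_n,\xi_n)$ be the inductive limit, assumed Hausdorff, of an increasing sequence of locally convex spaces, and let $S_n\subset E_n$ be ordering cones. Following Qiu [1], a point which is efficient for every $S_n$ is called *lastingly efficient*. Qiu asked when a feasible set $A\subset E_1$ has such a point. He called $(S_n)$ *non-conflicting* if
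$$-S_j\not\subset{\rm cl}_{\xi_n}(S_1+\cdots+S_n)\qquad(j\le n).$$
For non-conflicting solid cones and countably compact $A$, he found a point which is *weakly* efficient for every $S_n$. He obtained properly efficient points when the $S_n$ have non-conflicting dilating cones. Non-conflict alone does not give efficiency. For instance, the two closed upper quadrants of the plane are non-conflicting, and a horizontal segment has no point efficient for both.

More is known for a single convex cone. Nonempty compact sets have efficient points if the space is finite-dimensional (Hartley [2]) or the cone is closed (see Borwein [3]). Sterna-Karwat [4] covered both cases by the following condition:

**(SK)** for every closed subspace $L$, the set $S\cap L$ is a subspace whenever its closure is.

See also [5] on this class of cones. Cones that give efficient points in closed or complete bounded sets were studied by Ha [6, 7]. For abstract relations, a criterion of a different, order-theoretic kind was given by Quartieri [8].

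Our aim is a necessary and sufficient condition on an arbitrary family of cones which remains valid in inductive limits. It rests on the following notion. Intervals of ordinals carry the order topology.

**Definition 1.1** Let $K\subset X$ be a set of directions and $\alpha\ge1$ a countable ordinal. A *descent of length $\alpha$* from $x$ to $y$ is a continuous map $\gamma:[0,\alpha]\to X$ with $\gamma(0)=x$, $\gamma(\alpha)=y$ and
$$\gamma(\beta)-\gamma(\beta+1)\in K\qquad(\beta<\alpha).\tag{1}$$
It is a *conflict* if $x=y$. An *open descent* is a continuous map on $[0,\alpha)$ satisfying (1), where $\alpha$ is a countable limit ordinal. We add the word *weak* when $X$ carries its weak topology.

Thus a conflict is a transfinite series with terms in $K$ and sum $0$. A conflict of length $\omega$ is an ordinary series $\sum_{k=1}^\infty s_k=0$ with $s_k\in K$.

In Section 2 we prove that conflicts are the only obstruction to the existence of efficient points in countably compact subsets of angelic spaces. This determines the cones for which Qiu's question has a positive answer for all such sets, whenever $E_1$ is metrizable or $S_1$ is closed and solid. It also covers feasible sets in the limit itself, for every (LF)-space. Closed bounded sets are treated in the same section.

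Section 3 reduces the criteria to ordinary series in metrizable spaces. Section 4 determines the inductive limits in which it is enough to examine the steps. Section 5 shows that arbitrarily long countable conflicts are needed in (LB)-spaces, and that (SK) is not necessary there, even for one convex cone.

## 2 Conflicts and existence of lastingly efficient points

A Hausdorff space is *angelic* if each relatively countably compact subset is relatively compact and each point of its closure is the limit of a sequence from it. We use two known facts.

**(A1)** In an angelic space the compact, countably compact and sequentially compact sets coincide. A regular space with a continuous injection into an angelic space is angelic [9, Section 3].

**(A2)** Metrizable locally convex spaces, and Hausdorff inductive limits of sequences of them, are angelic in their weak topologies [10]. By (A1), they are also angelic in their own topologies.

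Recall that $X$ is *locally complete* if its closed bounded absolutely convex sets are Banach discs. This holds for sequentially complete spaces and is preserved on passing to the weak topology. Throughout, $K$ is a set of directions in $X$.

**Lemma 2.1** *Let $\gamma$ be a descent from $x$ to $y$ whose range is absorbed by an absolutely convex set $B$, and let $\varepsilon>0$. Then some descent from $x$ to $y$ has range in $[x,y]+\varepsilon B$, where $[x,y]$ is the line segment. It can be taken of finite length if $\gamma$ has finite length.*

**Proof** Suppose that the range of $\gamma$ lies in $rB$, and take an integer $N\ge 2r/\varepsilon$. Concatenate the descents
$$\gamma_j(\beta)=x+\frac jN(y-x)+\frac1N(\gamma(\beta)-x),\qquad j=0,\dots,N-1.\qquad\square$$

**Lemma 2.2** *Let $X$ be angelic, let $K$ have no conflict, and let $A\subset X$ be closed and bounded. Assume that $A$ is compact, or that every bounded open descent has relatively compact range. Then each point of $A$ belongs to ${\rm Eff}(A,K)$ or is joined to a point of ${\rm Eff}(A,K)$ by a descent.*

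**Proof** Let $B$ be the absolutely convex hull of $A$, which is bounded. For $x,y\in A$ write $x\succ y$ if some descent from $x$ to $y$ has its range absorbed by $B$. The descent is allowed to leave $A$. This relation is transitive, and it is irreflexive because there is no conflict.

Suppose that $x_1\succ x_2\succ\cdots$. By Lemma 2.1, join $x_k$ to $x_{k+1}$ by a descent in
$$[x_k,x_{k+1}]+k^{-1}B\subset 2B.\tag{2}$$
Concatenation gives a bounded open descent through all the $x_k$. Hence:

(a) Under either assumption of the lemma, $(x_k)$ has a cluster point.

(b) If $x_k\to p\in A$, then $x_1\succ p$. Indeed, by (2), local convexity and the boundedness of $B$, the open descent extends continuously with last value $p$.

We show that every nonempty chain in $A$ has a lower bound. If it has no least element, it contains a coinitial strictly decreasing family $(a_\eta)_{\eta<\kappa}$, where $\kappa$ is a limit ordinal. Every sequence from this family has a constant or a strictly decreasing subsequence. By (a), the family is relatively countably compact, hence relatively compact. Let $p\in A$ be a cluster point of the net $(a_\eta)$.

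Fix $\eta<\kappa$. By angelicity, $p$ is the limit of a sequence from $\{a_\zeta:\zeta>\eta\}$. We may take this sequence constant or strictly decreasing. In both cases $a_\eta\succ p$, using (b) in the second. Thus $p$ is a lower bound.

By Zorn's lemma, each point of $A$ is minimal or lies above a minimal point. A minimal point $a$ is efficient, since $a-s\in A$ with $s\in K$ would give $a\succ a-s$. $\square$

**Lemma 2.3** *Let $X$ be locally complete and let $Q\subset X$ be a nonempty countable bounded set with ${\rm Eff}(Q,K)=\emptyset$. Then*
$$M(Q)=\Big\{\sum_{q\in Q}\mu(q)q:\ \mu\ge0,\ \sum_{q\in Q}\mu(q)=1\Big\}$$
*is a bounded convex set without efficient points. It is compact if $Q$ is compact.*

**Proof** The series converge by local completeness, and $M(Q)$ is bounded and convex. Given $x=\sum\mu(q)q$, choose $q$ with $\mu(q)>0$ and $s\in K$ with $q-s\in Q$. Moving the mass at $q$ to $q-s$ shows that $x-\mu(q)s\in M(Q)$. Thus $x$ is not efficient.

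If $Q$ is compact, the barycenter map is continuous from the weak\* compact set of probability measures on $Q$ to the weak topology of $X$. So $M(Q)$ is weakly compact, and therefore complete. It is also precompact, since it lies in the closed convex hull of $Q$. Hence it is compact. $\square$

We can now prove the main theorem.

**Theorem 2.1** *Let $K$ be the set of directions of any family of ordering cones in an angelic locally convex space $X$. The following are equivalent:*

(i) *${\rm Eff}(A,K)\ne\emptyset$ for every nonempty countably compact $A\subset X$;*

(ii) *${\rm Eff}(A,K)\ne\emptyset$ for every nonempty $A\subset X$ which is countable and compact;*

(iii) *$K$ has no conflict.*

*If $X$ is locally complete, they are also equivalent to:*

(iv) *${\rm Eff}(A,K)\ne\emptyset$ for every nonempty compact convex $A\subset X$.*

**Proof** Clearly (i) implies (ii) and (iv). The range of a conflict $\gamma$ of length $\alpha$ is countable and compact. Since $\gamma(\alpha)=\gamma(0)$, each of its points is $\gamma(\beta)$ for some $\beta<\alpha$, and so is not efficient by (1). Thus (ii) implies (iii). By (A1) and Lemma 2.2, (iii) implies (i). Finally, (iv) implies (ii) by Lemma 2.3. $\square$

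**Corollary 2.1** *Let $(E,\xi)={\rm ind}(E_n,\xi_n)$, let $S_n\subset E_n$ be ordering cones, and put $K=\bigcup_nS_n\setminus\{0\}$.*

(i) *Suppose that $E_1$ is metrizable, or that $S_1$ is closed and solid in $E_1$. Then every nonempty countably compact subset of $(E_1,\xi_1)$ has a lastingly efficient point if and only if $K\cap E_1$ has no conflict in $(E_1,\xi_1)$.*

(ii) *Suppose that all the steps are metrizable. Then every nonempty countably compact subset of $(E,\xi)$ has a lastingly efficient point if and only if $K$ has no conflict in $(E,\xi)$. The same equivalence holds for the weak topology.*

**Proof** If $S_1$ is closed and $e\in{\rm int}\,S_1$, then $(S_1-e)\cap(e-S_1)$ is an absolutely convex $0$-neighborhood containing no line. So $E_1$ has a continuous norm and is angelic by (A1). The other spaces in question are angelic by (A2). Apply Theorem 2.1, noting that ${\rm Eff}(A,K)={\rm Eff}(A,K\cap E_1)$ for $A\subset E_1$. $\square$

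For closed bounded feasible sets there is exactly one further obstruction.

**Theorem 2.2** *Let $X$ be quasi-complete and angelic in its weak topology, for example a quasi-complete (LF)-space.*

(i) *Every nonempty closed bounded set has an efficient point if and only if $K$ has no conflict and every bounded open descent has relatively compact range.*

(ii) *Every nonempty closed bounded convex set has an efficient point if and only if $K$ has no weak conflict and every bounded weak open descent has relatively weakly compact range.*

**Proof** Sufficiency follows from Lemma 2.2, applied to the given topology in (i) and to the weak topology in (ii). Theorem 2.1, applied in the same way, shows that the absence of conflicts, respectively weak conflicts, is necessary. It remains to consider an open descent $\gamma$, weak in case (ii), whose range $R$ is bounded but violates the compactness condition. Let $B$ be the absolutely convex hull of $R$.

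(i) By quasi-completeness, $R$ is not totally bounded for some continuous seminorm $p$. Let $p\le r$ on $R$, and write $d$ for the $p$-distance. There is $\varepsilon>0$ such that, for every finite-dimensional subspace $L$, some $x\in R$ has $d(x,L)>\varepsilon$. We can enlarge $L$ by a finite $\varepsilon$-net of any of the compact sets $\gamma([0,\beta])$. Hence there are $\beta_1<\beta_2<\cdots$ such that the points $x_k=\gamma(\beta_k)$ satisfy
$$d(x_{k+1},L_k)>\varepsilon,\qquad L_k={\rm span}\{x_1,\dots,x_k\}.$$
For $k\ge2$ and $0\le t\le1$ we get
$$d\big((1-t)x_k+tx_{k+1},L_{k-1}\big)\ge\max\{t\varepsilon,\ (1-t)\varepsilon-tr\}\ge\delta:=\frac{\varepsilon^2}{2\varepsilon+r}.$$
By Lemma 2.1, join $x_k$ to $x_{k+1}$ by a descent whose range $Q_k\subset2B$ lies within $p$-distance $\delta/3$ of $[x_k,x_{k+1}]$. The $Q_k$ are compact, and $d(Q_k,Q_l)\ge\delta/3$ for $|k-l|\ge2$. So $\bigcup_kQ_k$ is closed and bounded. Being the range of an open descent, it has no efficient point.

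(ii) We use Grothendieck's double limit criterion [11]. If a bounded set $R$ in a quasi-complete space is not relatively weakly compact, there are $x_k\in R$ and an equicontinuous sequence $(g_j)$ in $X^*$ such that both iterated limits of $g_j(x_k)$ exist and differ.

Such a sequence $(x_k)$ has no constant subsequence. So we may assume that $x_k=\gamma(\beta_k)$ with $\beta_1<\beta_2<\cdots$. Joining $x_k$ to $x_{k+1}$ as in (2), we obtain a bounded weak open descent $\sigma:[0,\kappa)\to X$. Let $Q$ be its range.

Pass to a subsequence of $(g_j)$ which converges pointwise on the countable set $Q$, and subtract a weak\* cluster point of this subsequence. Then $g_j\to0$ pointwise on $Q$, and by equicontinuity on its closed linear span. On the other hand,
$$c_j:=\lim_kg_j(x_k)\longrightarrow c\ne0.$$
By (2), $g_j\circ\sigma$ extends continuously to $[0,\kappa]$ with value $c_j$ at $\kappa$.

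In view of Lemma 2.3, it suffices to prove that $M(Q)$ is closed. Let $y=\lim_i\int\sigma\,d\mu_i$ for a net of probability measures $\mu_i$ on $[0,\kappa)$. We may assume that $\mu_i$ converges weak\* to a probability measure $\mu$ on $[0,\kappa]$. Then
$$g_j(y)=\int_{[0,\kappa)}g_j\circ\sigma\,d\mu+c_j\,\mu(\{\kappa\}).$$
Letting $j\to\infty$ and using dominated convergence gives $\mu(\{\kappa\})=0$.

For $f\in X^*$, the function $f\circ\sigma$ is bounded, and it is continuous on each clopen interval $[0,\beta]$ with $\beta<\kappa$. Also $\mu_i((\beta,\kappa])\to\mu((\beta,\kappa])$, and this limit tends to $0$ as $\beta\to\kappa$. Therefore $f(y)=\int f\circ\sigma\,d\mu$ for all $f\in X^*$. Thus $y\in M(Q)$. $\square$

## 3 Metrizable steps and ordinary series

In a metrizable space, the absence of conflicts becomes a hereditary form of Qiu's condition, namely (iii) below. For one convex cone, (iii) is a restatement of (SK), and we claim no novelty for the equivalence of (i) and (iii) in that case; see [4, 5]. The lexicographic description of vector orders goes back to Hausner and Wendel [12].

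**Theorem 3.1** *For a set of directions $K$ in a metrizable locally convex space $X$, the following are equivalent:*

(i) *every nonempty compact set has an efficient point;*

(ii) *there is no series $\sum_{k=1}^\infty s_k=0$ with all $s_k\in K$;*

(iii) *$-D\not\subset{\rm cl\,cone}\,D$ for every nonempty $D\subset K$;*

(iv) *there is a well-ordered family $(f_\eta)$ in $X^*$ such that, for each $s\in K$, the numbers $f_\eta(s)$ are not all zero and the first nonzero one is positive;*

(v) *every nonempty weakly countably compact set has an efficient point.*

**Proof** The implication (v)$\Rightarrow$(i) is clear, and (i)$\Rightarrow$(ii) follows from Theorem 2.1. Fix a decreasing base $(U_k)$ of absolutely convex $0$-neighborhoods.

(ii)$\Rightarrow$(iii). If $D$ violates (iii), then $L={\rm cl\,cone}\,D$ is a subspace. Put $y_1=0$. Given $y_k\in L$, choose $c_k\in{\rm cone}\,D$ with $y_{k+1}:=y_k-c_k\in U_{k+1}$. By Lemma 2.1, a finite descent joins $y_k$ to $y_{k+1}$ inside $[y_k,y_{k+1}]+U_k\subset2U_k$. Concatenation gives a conflict of length $\omega$, contrary to (ii).

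(iii)$\Rightarrow$(iv). Recursively, let $D_\eta=\{s\in K:f_\zeta(s)=0\text{ for all }\zeta<\eta\}$. If $D_\eta\neq\emptyset$, separation gives $f_\eta\in X^*$ which is nonnegative and not identically zero on $D_\eta$. The sets $D_\eta$ decrease strictly, so one of them is empty.

(iv)$\Rightarrow$(v). A nonempty weakly countably compact set $A$ is weakly compact by (A1) and (A2). Put $A_0=A$, let $A_{\eta+1}$ be the set of minimizers of $f_\eta$ on $A_\eta$, and take intersections at limit ordinals. Some point $a$ lies in all these sets. Suppose that $a-s\in A$ with $s\in K$, and let $\eta$ be the first index with $f_\eta(s)\ne0$. Then $a-s\in A_\eta$ by induction, and $f_\eta(a-s)<f_\eta(a)$. This contradicts $a\in A_{\eta+1}$. $\square$

**Corollary 3.1** *Let $X$ be a Fréchet space. Every nonempty closed bounded set (respectively, closed bounded convex set) has an efficient point if and only if both of the following hold:*

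(a) *no series with terms in $K$ has sum $0$;*

(b) *whenever the partial sums of a series with terms in $K$ are bounded, they form a relatively compact (respectively, relatively weakly compact) set.*

**Proof** Necessity follows from Theorem 2.2. Conversely, (a) excludes all weak conflicts by Theorem 3.1(v). Let $\gamma$ be a bounded weak open descent, and let $x_k=\gamma(\beta_k)$ with $\beta_1<\beta_2<\cdots$. Transfinite induction gives $x_k-x_{k+1}\in{\rm cl\,cone}\,K$. Choose $c_k\in{\rm cone}\,K$ such that $\sum_k(c_k-x_k+x_{k+1})$ converges, and put $y_k=x_1-\sum_{i<k}c_i$. Then $(y_k-x_k)$ converges, so $(y_k)$ is bounded.

With $U_k$ as above, join $y_k$ to $y_{k+1}$ by a finite descent in $[y_k,y_{k+1}]+U_k$. The resulting series has bounded partial sums. By (b), $(y_k)$, and hence $(x_k)$, has a cluster point in the relevant topology. Thus the range of $\gamma$ is relatively countably compact, hence relatively compact, in that topology. Apply Theorem 2.2. $\square$

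**Remark 3.1** By (iv), replacing $K$ with ${\rm cone}\,K$ preserves the conditions of Theorem 3.1. This reduction to one convex cone fails even in the strict limit ${\rm ind}(\ell_2\times\mathbb R^n)$. Take linearly independent $t_k\in\ell_2$ with $\sum t_k=0$, and let $K$ consist of the open rays through $(t_k,e_k)$ and $(0,-e_k)$, where the $e_k$ are the unit vectors. Each step contains finitely many of these rays, and their generators are linearly independent. Since every compact set is compact in a step, every nonempty compact set has an efficient point for $K$. But ${\rm cone}\,K$ has the conflict $\sum(t_k,0)=0$.

## 4 Passing from the steps to the inductive limit

In this section $(E,\xi)={\rm ind}(E_n,\xi_n)$ has metrizable steps, and $\tau$ is either $\xi$ or $\sigma(E,E^*)$. Consider the condition

**(R$_\tau$)** every $\tau$-null sequence is contained and weakly null in some step.

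For the weak topology this is weak sequential retractivity; see [13, 14] for conditions of this type. Strict (LF)-spaces satisfy it for both choices of $\tau$.

Let $F_n$ be the space of linear functionals on $E$ whose restrictions to $(E_n,\xi_n)$ are continuous. Thus $F_1\supset F_2\supset\cdots\supset E^*$. We write $\delta_{\beta\eta}$ for the Kronecker symbol.

**Lemma 4.1** *Suppose that* (R$_\tau$) *fails. Then there is a $\tau$-continuous map $\gamma:[0,\omega^2]\to E$ with $\gamma(0)=\gamma(\omega^2)=0$ whose differences $s_\eta=\gamma(\eta)-\gamma(\eta+1)$ have the following property. For every $n$ there are $g_{n,\beta}\in F_n$ with*
$$g_{n,\beta}(s_\eta)=\delta_{\beta\eta}\qquad(\beta,\eta<\omega^2).$$

**Proof** Let $x=(x_k)$ violate (R$_\tau$), and let $B$ be its absolutely convex hull. Norm $Z={\rm span}\,B$ by the gauge of $B$. The inclusion $Z\to E$ is continuous. The space $Z$ is infinite-dimensional, for otherwise $x$ would be null in a step. Let $\mathcal N$ be the vector space of $\tau$-null sequences which are bounded in $Z$.

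Call a sequence *$n$-null* if every $f\in F_n$ tends to $0$ along it. Such a sequence spans a finite-dimensional space modulo $E_n$. Otherwise some linear functional vanishing on $E_n$ would equal $1$ at infinitely many terms. The sequence therefore lies in some $E_m$ with $m\ge n$. It is weakly null there, since every element of $E_m^*$ extends to an element of $F_m\subset F_n$. Consequently, $x$ is not $n$-null for any $n$.

*Step 1.* We find $x^m\in\mathcal N$ and $f_n\in F_n$, for $m,n\ge1$, and indices $m(n)\ge1$, such that
$$c_{nm}:=\lim_kf_n(x^m_k)=\begin{cases}1,&m=m(n),\\0,&m\ne m(n).\end{cases}\tag{3}$$
In the first two cases below we take $m(n)=1$, and $x^m=0$ for $m\ge2$.

*Case A: every $F_n$ contains a functional $f_n$ unbounded on $B$.* Let $W$ be the span of the restrictions $f_n|_Z$, and let $W_0=W\cap Z^*$. The algebraic dual of $W/W_0$ is a Fréchet space under pointwise convergence. By Baire's theorem there is a linear functional $\ell$ on $W$ which vanishes on $W_0$ and at no $f_n|_Z$. Rescale the $f_n$ so that $\ell(f_n|_Z)=1$.

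The point $(1,\dots,1)\in\mathbb R^k$ lies in the closure of $(f_1,\dots,f_k)(k^{-1}B)$. Otherwise separation would give numbers $t_n$ with
$$\sup_{k^{-1}B}\Big|\sum_{n\le k}t_nf_n\Big|<\sum_{n\le k}t_n.$$
Then $\sum t_nf_n|_Z\in W_0$, and applying $\ell$ gives $\sum t_n=0$, which is impossible. So we can choose $x^1_k\in k^{-1}B$ with $|f_n(x^1_k)-1|<1/k$ for $n\le k$.

In the two remaining cases, there is $n_0$ such that every element of $F_{n_0}$ is bounded on $B$.

*Case B: some subsequence of $x$ has no further subsequence which is $n$-null for any $n$.* Starting from it, choose successively $f_n\in F_{n+n_0}$ and a further subsequence along which $f_n\to1$. Let $x^1$ be the diagonal sequence.

*Case C: every subsequence of $x$ has a further subsequence which is $n$-null for some $n$.* Since $x$ itself is never $n$-null, we can choose recursively $n_0<n_1<n_2<\cdots$, functionals $f_m\in F_{n_m}\subset F_m$, and subsequences $y^m$ of $x$ such that:

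- $f_m\to1$ along $y^m$;
- $f_1,\dots,f_{m-1}$ converge along $y^m$;
- $y^m$ is $n_{m+1}$-null, so that $f_n\to0$ along $y^m$ for $n>m$.

Define recursively $x^m=y^m-\sum_{n<m}\big(\lim_kf_n(y^m_k)\big)x^n$. Then (3) holds with $m(n)=n$.

*Step 2.* Put $x^0=0$ and $c_{n0}=0$. We construct a biorthogonal system $(u_{m,k},u^*_{m,k})$ in $Z\times E^*$, indexed by $m\ge0$ and $k\ge1$. It will satisfy $(u_{m,k})_k\in\mathcal N$ for each $m$ and, for each $n$,
$$f_n(u_{m,k})=c_{nm}\quad\text{for all but finitely many pairs }(m,k).\tag{4}$$

Enumerate the pairs, and let $(m,k)$ be the $j$-th one. Let $\Phi:Z\to\mathbb R^{2j-1}$ have as coordinates $f_1,\dots,f_j$ and the $j-1$ functionals already constructed. Then
$$\lim_l\Phi(x^m_l)=c:=(c_{1m},\dots,c_{jm},0,\dots,0).$$
The range of $\Phi$ is finite-dimensional. Hence it contains $c$, and $\Phi$ has a continuous linear right inverse on it. So there are $l\ge j$ and $u_{m,k}\in Z$ with
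$$\Phi(u_{m,k})=c,\qquad\|u_{m,k}-x^m_l\|_Z<1/j.$$
By adding a small vector from $\ker\Phi\neq\{0\}$, we may assume that $u_{m,k}\ne0$. The earlier functionals vanish at $u_{m,k}$, so it is not in the span of the earlier vectors. Choose $u^*_{m,k}\in E^*$ which vanishes on that span and equals $1$ at $u_{m,k}$. The resulting system has all the required properties.

*Step 3.* Put $z_0=0$. For $m\ge1$, choose $\varepsilon_m>0$ so small that
$$z_m=\varepsilon_mu_{0,m},\qquad p_{m,k}=z_m+\varepsilon_mu_{m,k}\quad(k\ge1)$$
all lie in $m^{-1}B$. Define
$$\gamma(\omega\cdot m)=z_m\ \ (m\ge0),\qquad\gamma(\omega\cdot(m-1)+k)=p_{m,k}\ \ (m,k\ge1),\qquad\gamma(\omega^2)=0.$$
This map is $\tau$-continuous.

For $m\ge1$, the function $\varepsilon_m^{-1}u^*_{m,k}\circ\gamma$ is the indicator of the point $\omega\cdot(m-1)+k$. The function $\varepsilon_m^{-1}u^*_{0,m}\circ\gamma$ is the indicator of $(\omega\cdot(m-1),\omega\cdot m]$. Taking finite sums, for each $\beta<\omega^2$ we get $h_\beta\in E^*$ such that $h_\beta\circ\gamma$ is the indicator of $(0,\beta]$. Hence
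$$h_\beta(s_\eta)=\delta_{\beta\eta}-\delta_{0\eta}.\tag{5}$$

Fix $n$. By (3) and (4), only finitely many of the numbers $f_n(s_\eta)$ are nonzero, and $f_n(z_m)=0$ for large $m$. Telescoping in each block gives
$$\sum_{\eta<\omega^2}f_n(s_\eta)=\sum_{m\ge1}\big(f_n(z_{m-1})-f_n(z_m)-\varepsilon_mc_{nm}\big)=-\varepsilon_{m(n)}.$$
By (5), the functional
$$g_n=\varepsilon_{m(n)}^{-1}\Big(\sum_{\zeta<\omega^2}f_n(s_\zeta)h_\zeta-f_n\Big)\in F_n$$
satisfies $g_n(s_\eta)=\delta_{0\eta}$. Take $g_{n,\beta}=g_n+h_\beta$. $\square$

**Theorem 4.1** *For an inductive limit $(E,\xi)$ of metrizable locally convex spaces, the following are equivalent:*

(i) *For every sequence of ordering cones $S_n\subset E_n$, if each nonempty set which is compact in some step has a lastingly efficient point, then so does each nonempty $\tau$-compact subset of $E$.*

(ii) *Condition* (R$_\tau$) *holds.*

*In* (i) *it is enough to consider increasing sequences of finitely generated cones.*

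**Proof** (ii)$\Rightarrow$(i). Let $(S_n)$ satisfy the hypothesis in (i), let $K$ be its set of directions, and let $A$ be nonempty and $\tau$-compact. Translate $A$ so that $0\in A$, and let $B$ be the absolutely convex hull of $A-A$.

There is $n$ such that every $\tau$-null sequence in $B$ is contained and weakly null in $E_n$. Otherwise, choose a counterexample $(x^n_k)_k$ for each $n$. Since $B$ is bounded, the vectors $x^n_k/n$, arranged in one sequence, are $\tau$-null. This sequence violates (R$_\tau$).

For this $n$, the sequences $(a/k)_k$ with $a\in A$ show that $A\subset E_n$. By (A1) and (A2), $A$ is $\tau$-sequentially compact. Hence it is weakly sequentially compact in $E_n$. Theorem 3.1, applied to $K\cap E_n$, gives ${\rm Eff}(A,K)\ne\emptyset$.

(i)$\Rightarrow$(ii). Suppose that (R$_\tau$) fails, and apply Lemma 4.1. The vectors $s_\eta$ are linearly independent. Arrange them in a sequence, and let $S_n$ be the convex cone, including $0$, generated by those of the first $n$ vectors which lie in $E_n$. These are increasing ordering cones, and $K={\rm cone}\{s_\eta:\eta<\omega^2\}$.

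For each $n$, the restrictions $g_{n,\beta}|_{E_n}$ satisfy Theorem 3.1(iv) for $K\cap E_n$. So each nonempty compact subset of each step has a lastingly efficient point. However, $\gamma$ is a conflict in $(E,\tau)$, and its range has no such point. $\square$

## 5 Necessity of transfinite conflicts

We finally show that no countable bound can be put on the lengths of the conflicts in Theorem 2.1.

Fix a countable ordinal $\theta\ge1$ and put $\lambda=\omega^\theta$. Let
$$Y=\{f\in C[0,\lambda]:f(0)=f(\lambda)=0\}.$$
We identify $Y^*$ with the space of summable measures on the ordinal interval $(0,\lambda)$. Let $e_\beta\in Y^*$ be evaluation at $\beta$, so that $e_0=e_\lambda=0$. Put $s_\beta=e_\beta-e_{\beta+1}$ for $\beta<\lambda$. For $\beta'<\beta<\lambda$, the indicator of $(\beta',\beta]$ belongs to $Y$, and
$$s_\eta((\beta',\beta])=\delta_{\beta\eta}-\delta_{\beta'\eta}.\tag{6}$$
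By (6), a finitely supported family of coefficients with $\sum a(\beta)s_\beta=0$ is constant, and hence zero. So the $s_\beta$ are linearly independent.

**Lemma 5.1** *In the weak\* topology of $Y^*$, the shortest conflict of $K={\rm cone}\{s_\beta:\beta<\lambda\}$ has length $\omega^\theta$.*

**Proof** The map $\beta\mapsto e_\beta$ is a conflict of length $\omega^\theta$.

Let $\gamma$ be any descent, of length $\alpha$. Write $\gamma(\zeta)-\gamma(\zeta+1)=\sum_\beta a_\zeta(\beta)s_\beta$, where $a_\zeta\ge0$ is nonzero and finitely supported. For $\eta\le\alpha$ put
$$\varphi_\eta=\sum_{\zeta<\eta}a_\zeta:\ [0,\lambda)\to[0,\infty].$$
We call $\varphi_\alpha$ the *flow* of $\gamma$. If $\varphi_\eta$ is finite-valued, then (6), continuity and transfinite induction give
$$\varphi_\eta(\beta)-\varphi_\eta(\beta')=(\gamma(0)-\gamma(\eta))((\beta',\beta])\qquad(\beta'<\beta<\lambda).\tag{7}$$

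Call a function $\varphi\ge0$ *$\rho$-small* if it is bounded and, for each $\varepsilon>0$, the set $\{\varphi>\varepsilon\}$ has order type less than $\omega^\rho$. A finite union of sets of ordinals of type less than $\omega^\rho$ again has type less than $\omega^\rho$. Hence finite sums of $\rho$-small functions are $\rho$-small.

We claim that, for $1\le\rho\le\theta$, each descent of length less than $\omega^\rho$ has a $\rho$-small flow. This is clear for $\rho=1$, and limit stages of the induction are immediate. Assume the claim for some $\rho<\theta$. A descent of length less than $\omega^{\rho+1}$ is a concatenation of finitely many descents of length at most $\omega^\rho$. So it suffices to show that a descent $\gamma$ of length $\omega^\rho$ has a $(\rho+1)$-small flow $\varphi$.

The range of $\gamma$ is weak\* compact, so $\|\gamma(0)-\gamma(\eta)\|\le r$ for some $r$ and all $\eta$. For $\eta<\omega^\rho$, the function $\varphi_\eta$ is $\rho$-small and therefore has infimum $0$. By (7), $\varphi_\eta\le r$. Hence $\varphi=\sup_{\eta<\omega^\rho}\varphi_\eta\le r$.

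Suppose that $\{\varphi>\varepsilon\}$ has type at least $\omega^{\rho+1}$. Take $N>2r/\varepsilon$ and points $\beta_0<\cdots<\beta_N$ in this set such that every interval $(\beta_{i-1},\beta_i)$ has type at least $\omega^\rho$. For some $\eta<\omega^\rho$ we have $\varphi_\eta(\beta_i)>\varepsilon$ for all $i$. Since $\varphi_\eta$ is $\rho$-small, there are $\beta_i'\in(\beta_{i-1},\beta_i)$ with $\varphi_\eta(\beta_i')\le\varepsilon/2$. By (7), the measure $\gamma(0)-\gamma(\eta)$ gives mass greater than $\varepsilon/2$ to each of the $N$ disjoint intervals $(\beta_i',\beta_i]$. Its norm then exceeds $r$, a contradiction. This proves the claim.

A conflict of length less than $\omega^\theta$ would thus have a nonzero $\theta$-small flow. By (7), this flow would be constant on $[0,\omega^\theta)$, which is impossible. $\square$

**Theorem 5.1** *There is a complete Montel (LB)-space $(E,\xi)={\rm ind}(E_n,\xi_n)$ with the following properties.*

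(i) *For every countable ordinal $\theta\ge1$ there is an increasing, non-conflicting sequence of finitely generated ordering cones $S_n\subset E_1$ whose shortest conflict in $E$ has length exactly $\omega^\theta$.*

(ii) *There is an ordering cone in $E$ which fails* (SK), *but for which every nonempty compact set has an efficient point.*

**Proof** By an example of Köthe and Grothendieck [15, §31.5], there are a Fréchet–Montel space $F$ and a continuous linear surjection $q_0:F\to\ell_1$. Its strong dual $E$ is a complete Montel (LB)-space with $E^*=F$. The steps are the Banach spaces spanned by the polars of a decreasing base $(U_n)$ of $0$-neighborhoods in $F$. We take $U_1$ to be the preimage under $q_0$ of the unit ball.

Every separable Banach space $Y$ is a quotient of $\ell_1$. Composition with $q_0$ gives a surjection $q:F\to Y$, whose adjoint $J$ maps $Y^*$ into $E_1$. The map $J$ is a homeomorphism from the weak\* topology of $Y^*$ onto the closed subspace $(\ker q)^\perp$ of $(E,\sigma(E,F))$. The $\sigma(E,F)$-compact sets are equicontinuous. Since $F$ is Montel, $\sigma(E,F)$ and $\xi$ agree on them.

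(i) Take $Y$ and $K$ as in Lemma 5.1. A descent for $JK$ starting at $0$ stays in the closed subspace $JY^*$. Hence the descents for $JK$ in $(E,\xi)$ starting at $0$ are exactly the images of the weak\* descents for $K$ starting at $0$. So the shortest conflict of $JK$ has length $\omega^\theta$.

Enumerate the vectors $Js_\beta$, and let $S_n$ be generated by the first $n$ of them. The set of directions of $(S_n)$ is $JK$. The sequence is non-conflicting, because the cones are nonzero and $S_1+\cdots+S_n=S_n$ is closed and pointed.

(ii) Take $Y=c_0$ and the Bishop–Phelps cone
$$S=\Big\{x\in\ell_1:\ \sum_ix_i\ge\tfrac12\|x\|_1\Big\}.$$
For $x\in\ell_1$, the vectors $x+3\|x\|_1e_n$, where the $e_n$ are the unit vectors, belong to $S$ and converge weak\* to $x$. So the closure of $JS$ in $E$ is the subspace $J\ell_1$, and (SK) fails.

A series with terms in $S\setminus\{0\}$ and bounded partial sums converges absolutely in $\ell_1$, and its sum is nonzero. By Corollary 3.1, every nonempty norm-closed bounded subset of $\ell_1$ has an efficient point for $S$. Now let $A\subset E$ be compact and $a\in A$. The set $J^{-1}(A-a)$ is nonempty and weak\* compact, so it has such a point $x$. Then $a+Jx$ is efficient in $A$ for $JS$. $\square$

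**Remark 5.1** Angelicity cannot be omitted from Theorem 2.1. Carry out the construction before Lemma 5.1 with $\lambda=\omega_1$. The claim in its proof holds for every countable $\rho$, so $K$ has no conflict of countable length. Nevertheless, the weak\* compact set $\{e_\beta:\beta\le\omega_1\}$ has no efficient point.
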